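\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sx}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\is}{i_\star}
\renewcommand{\arraystretch}{1.6}

\title{\textbf{Model Selection in Contextual Bandit Problems\\
with Exponentially Many Base Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
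\maketitle

\begin{abstract}
We consider black-box model selection among $M$ contextual bandit algorithms, one of which has regret at most $cn^\alpha$ after $n$ rounds. Stochastic CORRAL \cite{PPA20} and its successors guarantee regret $\widetilde O(cM^{1-\alpha}T^\alpha)$. We show that in problems with $K$ actions the factor $M^{1-\alpha}$ can be replaced by $K^{1-\alpha}$, at an additive cost of $\sqrt{KT\log(MT)}$, whenever the bound of the good base algorithm is valid for adaptively chosen contexts. For $\alpha=1/2$ the regret is $O\big(\sqrt{KT(c^2\log T+\log M)}\big)$, an exponential improvement in $M$. The main tool is a wrapper, the cascade, which lets all base algorithms learn from the same rounds without being modified. We prove matching lower bounds, and show that even the factor $\log T$ is necessary. The condition on the contexts cannot be dropped: with three actions and $T^{1/3}$ base algorithms, one of which has regret $\widetilde O(\sqrt n)$ on every context sequence fixed in advance, the regret of every learner can be $\Omega(T^{2/3})$. Together these results give the minimax rate up to logarithmic factors, both with and without the condition.
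\end{abstract}

\section{Introduction}\label{sec:intro}

A contextual bandit algorithm is the product of many design choices: a feature map, a link function, a policy class, an amount of exploration. Which choices suit the problem at hand is rarely known beforehand, and the number of combinations grows exponentially with the number of choices.

Model selection makes these choices online. The learner receives $M$ \emph{base algorithms} $\B_1,\dots,\B_M$. An unknown one, $\B_{\is}$, would have small regret if it were run alone. A \emph{meta-algorithm} has to combine the bases and come close to that regret. The obstacle is that a base improves only when it sees the rewards of the actions it asks for. Most meta-algorithms therefore divide the rounds among the bases. If each base gets $T/M$ rounds and has regret $c\sqrt n$ after $n$ of them, the total is $c\sqrt{MT}$, which is vacuous for $M\ge T$. Yet with $K\ll M$ actions, many bases ask for the same action in every round. For fixed policies, EXP4 \cite{ACFS02} turns this overlap into regret $O(\sqrt{KT\log M})$. We ask whether the same is possible for bases that learn.

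\paragraph*{Which contexts a guarantee covers.}
The answer depends on the context sequences for which the bound of $\B_{\is}$ is valid. The standard bound for OFUL \cite{APS11}, for example, allows each context to be chosen after seeing everything the algorithm has done so far. The analysis of SupLinUCB \cite{CLRS11} needs the contexts to be fixed in advance. With i.i.d.\ contexts this difference looks immaterial. We show that it separates $\sqrt T$ regret from $T^{2/3}$ regret, even when the contexts are i.i.d.

Maillard and Munos \cite{MM11} placed EXP4 with uniform exploration on top of bandit algorithms and obtained regret of order $T^{2/3}$. CORRAL \cite{ALNS17} restored the $\sqrt T$ rate for bases that are stable under importance weighting, at a price polynomial in $M$. Its authors asked whether this price can be made logarithmic. Pacchiano et al.\ \cite{PPA20} removed the stability condition in stochastic environments; their main theorem, recalled in Section~\ref{sec:problem}, is our starting point. Later work gave high-probability, non-uniform and gap-dependent bounds \cite{CDP20,PDGB20,CDD21}, removed logarithmic factors \cite{FGMZ20,MZ21}, and replaced candidate regret bounds with realized regret \cite{PDG24}. All of these bounds are polynomial in $M$.

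Logarithmic dependence on $M$ together with $\sqrt T$ regret has been obtained by methods that use the internal structure of the bases, for instance in selecting linear representations \cite{PTR21,MTA22,KEKP23}. The work closest to ours is by Luo et al.\ \cite{LZZZ22}. They run exponential weights with a bonus that cancels the extra regret of a base that receives little feedback. Their recipe needs loss estimators and a new regret analysis for each kind of base, and they carry it out for linear bandits. We use the bonus from their multi-armed example. What we add is a wrapper that makes an unmodified base fit this bonus. To our knowledge, this is the first black-box reduction that keeps the $\sqrt T$ rate and is logarithmic in $M$.

\paragraph*{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Logarithmic dependence on the number of bases.} We introduce Cascaded EXP4. If the bound of $\B_{\is}$ is valid for adaptively chosen contexts, it attains the guarantees of Stochastic CORRAL with $K$ in place of $M$, plus $O(\sqrt{KT\log(MT)})$ (Theorem~\ref{thm:main}). It has one parameter, runs in polynomial time, and needs no candidate regret bounds. The result holds with high probability and extends to adversarial contexts and rewards.
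\item \textbf{Matching lower bounds.} The dependence on $K$, $c$ and $T$ is optimal, as is the price of not knowing $c$. The factor $\sqrt{\log T}$ that appears at $\alpha=1/2$ is also necessary (Theorem~\ref{thm:lb-adaptive}).
\item \textbf{Necessity of the condition.} Under the hypothesis of \cite{PPA20} alone, no algorithm has regret $\mathrm{poly}(K,c,\log M,\log T)\sqrt T$. This remains so if the bound of $\B_{\is}$ holds for every context sequence fixed in advance. We find the optimal rate in these cases too (Proposition~\ref{prop:constant} and Theorem~\ref{thm:lb-oblivious}). For black-box selection in $K$-action contextual bandits, this answers the question raised in \cite{ALNS17,LZZZ22}.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

Throughout, $K,M,T\ge2$ and logarithms are natural. We write $\Sx_k$ for the set of distributions on $[k]=\{1,\dots,k\}$, and $\Sx_k^\eta$ for those whose entries are all at least $\eta$. The symbols $O$ and $\Omega$ hide universal constants, and $\widetilde O$ also hides powers of $\log T$.

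In round $t\in[T]$ the learner sees a context $x_t\in\mathcal X$, draws an action $a_t\in[K]$ from a distribution $\pi_t(x_t)$, and receives a reward $r_t$ drawn afresh from a distribution $\nu(x_t,a_t)$ with mean $f(x_t,a_t)$. Unless we say otherwise, the contexts are i.i.d.\ with law $\mathcal D$. A policy is a map $\pi:\mathcal X\to\Sx_K$. We put $f(x,q)=\sum_a q(a)f(x,a)$ for $q\in\Sx_K$, and $f(x,\pi)=f(x,\pi(x))$. With $\pi^*$ an optimal policy, the regret and its expectation are
\[
\Reg(T)=\sum_{t=1}^T \big(f(x_t,\pi^*)-f(x_t,\pi_t)\big),\qquad R(T)=\E[\Reg(T)].
\]

\begin{assumption}[Rewards]\label{ass:rewards}
For all $x,a$ we have $|f(x,a)|\le1$, and $r-f(x,a)$ is $1$-sub-Gaussian when $r\sim\nu(x,a)$.
\end{assumption}

A base algorithm holds a policy. When it is \emph{updated} with a triple $(x,a,r)$ it replaces this policy, possibly at random. When it runs alone, it plays its current policy and is updated in every round. A meta-algorithm may start independent copies of a base, evaluate their current policies at $x_t$, and update any of them with the observed triple. It has no other access to the bases.

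\begin{definition}[Boundedness]\label{def:bounded}
Let $U:\{0,\dots,T\}\to[0,\infty)$ with $U(0)=0$, and fix $\nu$. Consider the requirement that a base $\B$, run alone, satisfy with probability at least $1-\delta$
\[
\sum_{l=1}^n \big(f(x_l,\pi^*)-f(x_l,\pi_l)\big)\le U(n)\qquad\text{for all }n\le T.
\]
We call $\B$
\begin{itemize}[nosep]
\item \emph{$(U,\delta,T)$-bounded} if this holds when the contexts are i.i.d.\ with law $\mathcal D$;
\item \emph{obliviously $(U,\delta,T)$-bounded} if it holds for every fixed sequence of contexts;
\item \emph{adaptively $(U,\delta,T)$-bounded} if it holds whenever $x_l$ is chosen by a randomized adversary who knows the earlier triples and the policies $\pi_1,\dots,\pi_l$.
\end{itemize}
\end{definition}

Each notion implies the one above it, and the first is that of \cite{PPA20}. We only ever assume these properties of $\B_{\is}$; the other bases are arbitrary. Our bounds depend on $U$ through
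\[
C_U(u)=\max_{0\le n\le T}\{U(n)-un\},
\]
the largest amount by which $U$ exceeds an allowance of $u$ per round. This function is nonnegative and nonincreasing. It also appears in the analysis of \cite{CDP20}.

\subsubsection*{Stochastic CORRAL}
Suppose that $\B_{\is}$ is $(U,1/T,T)$-bounded with $U(n)=cn^\alpha$, $c\ge1$ and $\alpha\in[1/2,1)$, and that $M\le T$. With the CORRAL meta-algorithm and known $\alpha$, the main theorem of \cite{PPA20} gives
\begin{equation}\label{eq:old}
R(T)=\widetilde O\big(cM^{1-\alpha}T^\alpha\big)\ \text{ if $c$ is known},\qquad
R(T)=\widetilde O\big(c^{1/\alpha}M^{1-\alpha}T^\alpha\big)\ \text{ if it is not}.
\end{equation}
With EXP3.P and known $c$, its leading term is $\widetilde O\big(M^{\frac{1-\alpha}{2-\alpha}}(cT)^{\frac1{2-\alpha}}\big)$.

\section{The Cascaded EXP4 Algorithm}\label{sec:alg}

The algorithm has two layers. A wrapper turns each base $i$ into an expert whose advice in round $t$ is a distribution $Q_{t,i}$ over $\kappa$ arms. The meta-algorithm keeps weights $w_t\in\Sx_M$ on the experts and pulls an arm drawn from a distribution $P_t$. In our main construction the arms are the actions, so $\kappa=K$. In one variant they are the bases, so $\kappa=M$.

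Let $\F_t$ be the $\sigma$-field of everything up to and including the arrival of $x_t$, and let $\G_t$ also include $P_t$ and the advice. Let $f_t\in[-1,1]^\kappa$ be the vector of mean rewards of the arms; in all our constructions it is $\F_t$-measurable. Define
\[
\rho_P(q)=\sum_a\frac{q(a)}{P(a)},\qquad \rho_{t,i}=\rho_{P_t}(Q_{t,i}).
\]
For $P\in\Sx_\kappa^\eta$ we have $1\le\rho_P(q)\le1/\eta$. A large value means that $q$ asks for arms that $P$ seldom pulls.

\paragraph*{Regret Decomposition.}
As in \cite{ALNS17,PPA20}, we compare the learner with the wrapped base $\is$, and the latter with $\pi^*$:
\begin{equation}\label{eq:decomp}
\Reg(T)=\underbrace{\sum_{t=1}^T\langle f_t,Q_{t,\is}-P_t\rangle}_{\mathrm I}
+\underbrace{\sum_{t=1}^T\big(f(x_t,\pi^*)-\langle f_t,Q_{t,\is}\rangle\big)}_{\mathrm{II}}.
\end{equation}
Exponential weights with a bonus bounds term I by roughly $K\eta T+(\log M)/\eta-\eta\sum_t\rho_{t,\is}$. So we need a wrapper whose term II exceeds $\eta\sum_t\rho_{t,\is}$ by little.

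A single copy of the base can always be updated in an $\eta$ fraction of the rounds. For $U(n)=c\sqrt n$ this bounds term II by $c\sqrt{T/\eta}$ and leads to regret $T^{2/3}$. The cascade instead keeps an ordered list of copies, and \emph{follows each copy with the same probability with which it updates that copy}. A copy that asks for a rare action receives little weight, and the remaining weight passes to the next copy. Copy $k$ is then reached only when $\rho_{t,\is}>k-1$, so the bonus gives it an allowance of about $\eta k$ per update. What remains of term II is
\[
\sum_{k\le1/\eta}C_U(\eta k)\le\sum_{k\le1/\eta}\frac{c^2}{4\eta k}=O\Big(\frac{c^2\log(1/\eta)}{\eta}\Big).
\]

\begin{theorem}[informal version of Theorem~\ref{thm:main} and Proposition~\ref{prop:constant}]\label{thm:informal}
Let $U(n)=cn^\alpha$ with $c\ge1$ and $\alpha\in[1/2,1)$ known, and let $\kappa=\min\{K,M\}$. Up to powers of $\log T$, the following regrets are attainable.
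\begin{center}
\begin{tabular}{|c|c|c|}\hline
$\B_{\is}$ is & Stochastic CORRAL & This paper\\\hline
adaptively bounded & $cM^{1-\alpha}T^\alpha$ & $c\kappa^{1-\alpha}T^\alpha+\sqrt{\kappa T\log M}$\\\hline
bounded & $cM^{1-\alpha}T^\alpha$ &
$\min\big\{cM^{1-\alpha}T^\alpha,\ K^{\frac{1-\alpha}{2-\alpha}}(cT)^{\frac1{2-\alpha}}+\sqrt{KT\log M}\big\}$\\\hline
\end{tabular}
\end{center}
\end{theorem}

\paragraph*{Lower bounds.}
Section~\ref{sec:lower} shows that both entries of the last column are optimal. The first row is our main result. The upper bound in the second row combines known ideas, and what is new there is its optimality.

\subsection*{Meta-Algorithm}
Algorithm~\ref{alg:meta} uses the weight update of EXP4.P \cite{BLL11}. The idea of spending its bonus on the regret of a base is from \cite{LZZZ22}, following \cite{FGMZ20}.

\begin{algorithm}[H]
\textbf{Input:} $\eta=1/J$ for an integer $J\ge7\kappa$. Set $w_{1,i}=1/M$ for all $i$.\\
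\For{$t=1,\dots,T$}{
Obtain $P_t\in\Sx_\kappa^\eta$ and advice $Q_{t,1},\dots,Q_{t,M}\in\Sx_\kappa$.\\
Pull an arm $A_t\sim P_t$, observe $r_t$, and set $y_{t,i}=r_tQ_{t,i}(A_t)/P_t(A_t)$.\\
Set $w_{t+1,i}\propto w_{t,i}\exp\big(\eta(y_{t,i}+8\eta\rho_{t,i})\big)$.
}
\caption{Meta-algorithm with $\kappa$ arms}\label{alg:meta}
\end{algorithm}

We call the choice of $P_t$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
\Big\|\E\Big[\sum_iw_{t,i}Q_{t,i}-P_t\,\Big|\,\F_t\Big]\Big\|_1\le3\kappa\eta
\qquad\text{and}\qquad
\E\Big[\sum_iw_{t,i}\rho_{t,i}\,\Big|\,\F_t\Big]\le3\kappa.
\end{equation}
If the advice is fixed before $P_t$, the usual choice
\begin{equation}\label{eq:usual}
P_t=\eta\one+(1-\kappa\eta)\sum_iw_{t,i}Q_{t,i}
\end{equation}
is balanced, since the two quantities are at most $2\kappa\eta$ and $\kappa/(1-\kappa\eta)$. The advice of a cascade depends on $P_t$, so it needs a different choice.

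\section{Cascaded Base Algorithms and Regret Analysis}\label{sec:cascade}

\subsection*{The Cascade}
Let $\eta=1/J$, and let $q_1,\dots,q_J\in\Sx_K$ be the proposals of $J$ copies of a base at the current context. Given $P\in\Sx_K^\eta$, define
\begin{equation}\label{eq:cascade}
\mu_k=\min\Big\{\frac1{\rho_P(q_k)},\ 1-\sum_{j<k}\mu_j\Big\}\quad(k=1,\dots,J),\qquad Q=\sum_{k=1}^J\mu_kq_k.
\end{equation}

\begin{lemma}\label{lem:cascade}
The weights \eqref{eq:cascade} have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $\mu\in\Sx_J$, and $\mu_kq_k(a)\le P(a)$ for all $k$ and $a$.
\item $\sum_kk\mu_k\le\rho_P(Q)$.
\item At most $2\rho_P(Q)$ of the weights are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $1/\rho_P(q_k)$ is at least $1/J$, so the weights sum to one. Also $\mu_kq_k(a)/P(a)\le\mu_k\rho_P(q_k)\le1$. This proves (i). Let $m$ be the last index with $\mu_m>0$. For $k<m$ we have $\mu_k\rho_P(q_k)=1$. Since $\rho_P$ is linear and at least one,
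\[
\rho_P(Q)=m-1+\mu_m\rho_P(q_m)\ge m-1+\mu_m=(m-1)(1-\mu_m)+m\mu_m\ge\sum_kk\mu_k.
\]
The same line gives $m\le\rho_P(Q)+1\le2\rho_P(Q)$.
\end{proof}

By (i), rejection sampling turns an action drawn from $P$ into an action drawn from $q_k$ with success probability exactly $\mu_k$. This use of rejection sampling is familiar from off-policy evaluation \cite{DELL12}. Algorithm~\ref{alg:cascade} is the complete method.

\begin{algorithm}[H]
\textbf{Input:} bases $\B_1,\dots,\B_M$, and $\eta=1/J$ for an integer $J\ge7K$.\\
Start independent copies $\B_{i,1},\dots,\B_{i,J}$ of each base $i$. Set $w_{1,i}=1/M$.\\
\For{$t=1,\dots,T$}{
Observe $x_t$. Let $q_{t,i,k}$ be the current policy of $\B_{i,k}$ evaluated at $x_t$.\\
For $P\in\Sx_K^\eta$, let $Q_i(P)$ be the mixture \eqref{eq:cascade} of $q_{t,i,1},\dots,q_{t,i,J}$, and let $\Phi(P)=\eta\one+(1-K\eta)\sum_iw_{t,i}Q_i(P)$.\\
Let $P^1$ be uniform and $P^{n+1}=(1-\eta)P^n+\eta\Phi(P^n)$. Set $P_t=P^n$ for a uniformly random $n\in[J^2]$.\\
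Let $\mu_{t,i,k}$ and $Q_{t,i}$ be given by \eqref{eq:cascade} with $P=P_t$.\\
Play $a_t\sim P_t$ and observe $r_t$.\\
Using independent coins, update each $\B_{i,k}$ with $(x_t,a_t,r_t)$ with probability $\mu_{t,i,k}\,q_{t,i,k}(a_t)/P_t(a_t)$.\\
Compute $w_{t+1}$ as in Algorithm~\ref{alg:meta}, with $A_t=a_t$.
}
\caption{Cascaded EXP4}\label{alg:cascade}
\end{algorithm}

A round takes $MJ$ policy evaluations, at most $MJ$ updates, and $O(MKJ^3)$ arithmetic operations. Our tunings have $J=O(\sqrt{KT})$. Ideally $P_t$ would be a fixed point of $\Phi$. We avoid computing one by drawing a random iterate, an idea of \cite{ZAFS24}. We damp the iteration in order to obtain the second part of \eqref{eq:balanced}.

\begin{lemma}\label{lem:balanced}
The choice of $P_t$ in Algorithm~\ref{alg:cascade} is balanced.
\end{lemma}

\begin{proof}
Condition on $\F_t$, and put $N=J^2$ and $\bar Q(P)=\sum_iw_{t,i}Q_i(P)$. All iterates lie in $\Sx_K^\eta$. By telescoping,
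\[
\Big\|\frac1N\sum_{n=1}^N\big(\Phi(P^n)-P^n\big)\Big\|_1=\frac{\|P^{N+1}-P^1\|_1}{\eta N}\le2\eta\le K\eta.
\]
Since $\|\Phi(P)-\bar Q(P)\|_1\le2K\eta$, the first condition follows.

For the second, let $u_n(a)=\Phi(P^n)(a)/P^n(a)\in[0,1/\eta]$. For $u$ in this interval, concavity of the logarithm and the inequality $1-\eta\ge4^{-\eta}$ (valid for $\eta\le1/2$) give
\[
\log(1-\eta+\eta u)\ge\log(1-\eta)+\eta u\log\frac{2-\eta}{1-\eta}\ge\eta(u-2)\log2.
\]
As $P^{n+1}(a)/P^n(a)=1-\eta+\eta u_n(a)$, summing over $n$ and $a$ yields
\[
\eta\log2\sum_{n=1}^N\sum_a(u_n(a)-2)\le\sum_a\log\big(KP^{N+1}(a)\big)\le\sum_a\big(KP^{N+1}(a)-1\big)=0.
\]
So the average of $\sum_au_n(a)$ over $n$ is at most $2K$. Finally, $\sum_iw_{t,i}\rho_P(Q_i(P))=\rho_P(\bar Q(P))$, and $\bar Q(P)\le\Phi(P)/(1-K\eta)\le\frac76\Phi(P)$ entrywise.
\end{proof}

The next lemma is the only place where the guarantee of $\B_{\is}$ is used. Write $g_t(q)=f(x_t,\pi^*)-f(x_t,q)\in[-2,2]$.

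\begin{lemma}\label{lem:embed}
Fix a copy of $\B_{\is}$. Let $q_t$ be its proposal in round $t$, and let $Z_t$ indicate that it is updated in that round. Suppose that the update decision does not use $r_t$, and that
\[
\PP(Z_t=1,\ a_t\in\cdot\mid\G_t)=\mu_t\,q_t(\cdot)
\]
for a $\G_t$-measurable $\mu_t$. Suppose also that either
\begin{enumerate}[label=(\alph*),nosep]
\item $\B_{\is}$ is adaptively $(U,\delta,T)$-bounded, or
\item $\B_{\is}$ is $(U,\delta,T)$-bounded, the contexts are i.i.d., and $\mu_t$ is determined before $x_t$ is drawn.
\end{enumerate}
Then $\sum_tZ_tg_t(q_t)\le U\big(\sum_tZ_t\big)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Given $\G_t$ and $Z_t=1$, the action has law $q_t$ and the reward has law $\nu(x_t,a_t)$. Hence an adversary facing a stand-alone run of $\B_{\is}$ can reproduce the whole process as follows. It simulates the contexts, the meta-algorithm and all other copies; for this it needs only the current policy of our copy. In round $t$ it first draws $Z_t$ with mean $\mu_t$. If $Z_t=0$, it draws the rest of the round from its conditional law and leaves our copy untouched. If $Z_t=1$, it submits $x_t$ as the next context of the stand-alone run, takes the resulting action and reward as $(a_t,r_t)$, and completes the round. After round $T$ it submits contexts drawn from $\mathcal D$ until the stand-alone run has length $T$.

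The simulated process has the correct law, and $\sum_tZ_tg_t(q_t)$ is the regret of the stand-alone run after $\sum_tZ_t$ rounds. Definition~\ref{def:bounded} is uniform in $n$, so case (a) follows. In case (b), $Z_t$ can be drawn before $x_t$. Every submitted context is then a fresh draw from $\mathcal D$, so boundedness suffices.
\end{proof}

In the cascade $\mu_t$ depends on $x_t$ and on the proposal of the copy itself. This is why case (a) is needed even when the contexts are i.i.d.

\subsection*{Two Simpler Wrappers}
The following wrappers fall under case (b). Both use Algorithm~\ref{alg:meta} with the choice \eqref{eq:usual}.

\paragraph*{Dyadic wrapper.}
This is the STABILISE construction of \cite{JLR23}. The arms are the bases, $\kappa=M$, and $Q_{t,i}$ is the point mass at $i$. Thus $\rho_{t,i}=1/P_t(i)\in(1,J]$ is known before $x_t$. Each base has copies numbered $1,\dots,\lceil\log_2J\rceil$. Pulling arm $i$ means playing the proposal of its copy $\ell=\lceil\log_2\rho_{t,i}\rceil$, which is then updated with probability $2^{-\ell}\rho_{t,i}$. Overall, this copy is updated with probability $2^{-\ell}$. The action set may be infinite here.

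\paragraph*{Constant-rate wrapper.}
This combines the ideas of \cite{MM11} and \cite{SHK17}. Here $\kappa=K$, each base has one copy, and $Q_{t,i}$ is its proposal. The copy is updated with probability $\eta Q_{t,i}(a_t)/P_t(a_t)$, and so with overall probability $\eta$.

\subsection*{Examples of Adaptively Bounded Algorithms}

\begin{lemma}[Theorem 3 in \cite{APS11}]\label{lem:oful}
Suppose that $f(x,a)=\langle\phi(x,a),\theta\rangle$, where $\phi(x,a),\theta\in\mathbb R^d$ have norm at most one. Then OFUL with features $\phi$ is adaptively $(U,\delta,T)$-bounded with $U(n)=O(d\sqrt n\log(T/\delta))$.
\end{lemma}

The martingale analyses of SquareCB \cite{FR20} and EXP4.P \cite{BLL11} also allow adaptively chosen contexts, and the doubling trick makes their bounds uniform in $n$. In a multi-armed bandit there is a single context, so the three notions coincide. In general, the best constant $c$ for adaptive contexts can be larger than the best one for oblivious contexts; see \cite{Jin26} for linear models.

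\subsection*{Regret Analysis}
The proofs of the statements below are in Appendix~\ref{app:proofs}.

\paragraph*{Bounding Term I.} The bonus leaves a negative term.

\begin{lemma}\label{lem:I}
If every $P_t$ in Algorithm~\ref{alg:meta} is balanced, then with probability at least $1-2\delta$,
\[
\mathrm I\le121\kappa\eta T+\frac{\log M+2\log(1/\delta)}\eta-5\eta\sum_{t=1}^T\rho_{t,\is}.
\]
\end{lemma}

\paragraph*{Bounding Term II.} We treat two settings together.
\begin{enumerate}[label=(\Alph*),nosep]
\item We run Cascaded EXP4, so $\kappa=K$, and $\B_{\is}$ is adaptively $(U,\delta,T)$-bounded. The contexts may be i.i.d.\ or adaptively chosen.
\item We use the dyadic wrapper, so $\kappa=M$. The contexts are i.i.d.\ and $\B_{\is}$ is $(U,\delta,T)$-bounded.
\end{enumerate}

\begin{lemma}\label{lem:II}
Fix $\epsilon\in[0,1]$. In settings (A) and (B), with probability at least $1-(J+1)\delta$,
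\[
\mathrm{II}\le\epsilon T+4\sum_{k=1}^JC_U(\epsilon+\eta k)+\frac{8\log(1/\delta)}\eta+5\eta\sum_{t=1}^T\rho_{t,\is}.
\]
\end{lemma}

\paragraph*{Total Regret.} When the two lemmas are added, the terms containing $\rho_{t,\is}$ cancel.

\begin{theorem}\label{thm:main}
Let $\eta=1/J$ for an integer $J\ge7\kappa$. In settings (A) and (B), with probability at least $1-(J+3)\delta$,
\begin{equation}\label{eq:main}
\Reg(T)\le121\kappa\eta T+\frac{\log M+10\log(1/\delta)}\eta
+\min_{\epsilon\in[0,1]}\Big\{\epsilon T+4\sum_{k=1}^JC_U(\epsilon+\eta k)\Big\}.
\end{equation}
Suppose moreover that $\delta=1/T$ and $U(n)=cn^\alpha$ with $c\ge1$ and $\alpha\in[1/2,1)$. Put $\Lambda=\min\{1+\log T,\ 1/(2\alpha-1)\}$, where $1/0=\infty$. Then $R(T)$ has the following upper bounds.
\begin{center}
\begin{tabular}{|c|c|}\hline
Any $\eta$ as above & $121\kappa\eta T+13\eta^{-1}\log(MT)+5\,Tc^{1/\alpha}\big(\Lambda/(\eta T)\big)^{\frac{1-\alpha}\alpha}$\\\hline
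$\eta$ tuned using $\alpha$ and $c$ & $O\big(c(\Lambda\kappa)^{1-\alpha}T^\alpha+\sqrt{\kappa T\log(MT)}\big)$\\\hline
$\eta$ tuned using $\alpha$ only & $O\big(c^{1/\alpha}(\Lambda\kappa)^{1-\alpha}T^\alpha+\sqrt{\kappa T\log(MT)}\big)$\\\hline
\end{tabular}
\end{center}
In particular, for $\alpha=1/2$ and known $c$, Cascaded EXP4 has
\[
R(T)=O\Big(\sqrt{KT\,(c^2\log T+\log M)}\Big).
\]
\end{theorem}

Setting (B) recovers \eqref{eq:old}, and setting (A) replaces $M$ by $K$ in it. An adaptively bounded base is also bounded, so with i.i.d.\ contexts one may use whichever setting has the smaller $\kappa$. If $\B_{\is}$ is only bounded, the replacement is still possible in the EXP3.P bound of \cite{PPA20}.

\begin{proposition}\label{prop:constant}
Let the contexts be i.i.d., and let $\B_{\is}$ be $(cn^\alpha,1/T,T)$-bounded with $c\ge1$ and $\alpha\in[1/2,1)$. With the constant-rate wrapper and $\eta$ tuned using $\alpha$ and $c$,
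\[
R(T)=O\Big(K^{\frac{1-\alpha}{2-\alpha}}(cT)^{\frac1{2-\alpha}}+\sqrt{KT\log(MT)}\Big).
\]
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

In this section $\kappa=\min\{K,M\}$, $3\le K\le T$, $T\ge34$, $c\ge1$ and $\alpha\in[1/2,1)$. All environments have i.i.d.\ contexts and satisfy Assumption~\ref{ass:rewards}. The bounds apply to every learner, including one that knows the code of the bases.

\begin{theorem}\label{thm:lb-adaptive}
Given a family of bases, call an environment admissible if some base is adaptively $(cn^\alpha,0,T)$-bounded in it. For each statement below there is a family of $M$ bases for which it holds.
\begin{enumerate}[label=(\alph*)]
\item Every learner has $R(T)=\Omega(\min\{T,\ c\kappa^{1-\alpha}T^\alpha\})$ in some admissible environment.
\item Let $B\ge\kappa$ be given. Suppose that a learner has $R(T)\le B$ whenever some base has zero regret. Then it has $R(T)=\Omega\big(T\min\{1,\ c^{1/\alpha}(\kappa/B)^{\frac{1-\alpha}\alpha}\}\big)$ in some admissible environment.
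\item Let $\alpha=1/2$, and let $L$ be a given positive integer with $M\ge(K2^L)^L$ and $T\ge34c^2KL4^L$. Every learner has $R(T)=\Omega(c\sqrt{KTL})$ in some admissible environment.
\end{enumerate}
\end{theorem}

Part (b), with $B$ of order $\kappa\eta T$, matches the first row of Theorem~\ref{thm:main} up to a power of $\Lambda$ when $B\ge\sqrt{\kappa T\log(MT)}$. For $\alpha=1/2$, a trade-off of this form in $c$ is due to Marinov and Zimmert \cite{MZ21}. In part (c), if $c^2\ge\log T$, $Kc^2\le\sqrt T$ and $T$ is large, we may take $L=\Theta(\log T)$ and $\log M=\Theta(\log^2T)$. The lower bound then matches Theorem~\ref{thm:main} up to a universal constant.

\begin{theorem}\label{thm:lb-oblivious}
Let $\delta\in(0,1)$ and $\lambda=\lceil3\log(T/\delta)\rceil$. There is a family of $M$ bases with the following property. For every learner there is an environment in which some base is obliviously $(24\lambda cn^\alpha,\delta,T)$-bounded and
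\[
R(T)=\Omega\Big(\min\Big\{T,\ cM^{1-\alpha}T^\alpha,\ K^{\frac{1-\alpha}{2-\alpha}}(cT)^{\frac1{2-\alpha}}\Big\}\Big).
\]
\end{theorem}

For $K=3$, $c=1$, $\alpha=1/2$ and $M\ge T^{1/3}$ this is $\Omega(T^{2/3})$.

The remaining term, $\sqrt{KT\log M}$, is covered by Theorem 5.1 of \cite{ADK12}. For $M\ge K$ and $K\log M\le T$, it provides a class of at most $M$ mean reward functions on one of which the learner has regret $\Omega(\sqrt{KT\log M/\log K})$. If we take their greedy policies as bases, one base has zero regret on every context. For $M<K$, the terms containing $\log M$ in Theorem~\ref{thm:informal} are dominated up to a factor $\sqrt{\log T}$. Hence for $\delta=1/T$, $c\ge24\lambda$ and $K\log M\le T$, both rates in Theorem~\ref{thm:informal}, truncated at $T$, are minimax optimal up to powers of $\log T$.

\subsection*{The Hard Instances}
As in \cite{MZ21}, one action is safe and uninformative. We hide the optimal policy with Shamir's secret sharing \cite{Sha79}, using the fact that a real-valued reward can encode a field element.

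Call action $1$ \emph{safe}, action $2$ the \emph{guess}, and actions $3,\dots,K$ \emph{probes}. Let $V=4T^2$, let $\mathbb F$ be the field with $2^V$ elements, and let $\mathcal V\subset\mathbb F\setminus\{0\}$ have $V$ elements. Fix a bijection $\sigma\mapsto(\sigma_v)_{v\in\mathcal V}$ from $\mathbb F$ to $\{\pm1\}^{\mathcal V}$, and an injection $\iota:\mathbb F\to[1/2,1]$.

A \emph{block} has parameters $\Delta,\gamma\in(0,1]$ and positive integers $G,d,m$ with $m\le(K-2)G$. Each index $i\in[m]$ is assigned its own pair $(b_i,j_i)\in\{3,\dots,K\}\times[G]$. A context of the block is a uniformly random pair $(v,z)$, with $v\in\mathcal V$ and $z$ in a set specified below. The safe action pays $0$, the guess pays $\Delta s$, and a probe pays $-\gamma\iota(u)$.

In the \emph{null environment}, $s\in\{\pm1\}$ and $u\in\mathbb F$ are uniform and fresh in every round, so the safe action is optimal. To build \emph{environment $i$}, draw a uniform secret $\sigma\in\mathbb F$. Then draw independent uniform polynomials $\varphi_1,\dots,\varphi_G$ of degree at most $d$ with constant term $\sigma$. These stay fixed, and the null environment is changed in one of two ways.
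\begin{itemize}[leftmargin=*]
\item In a \emph{local} block, $z\in[G]$. The \emph{signal contexts} are those with $z=j_i$. On them, $s=\sigma_v$, and probe $b_i$ has $u=\varphi_1(v)$.
\item In a \emph{global} block, $z\in[G]^G$ and all contexts are signal contexts. On them, $s=\sigma_v$, and probe $b_i$ has $u=\varphi_{z(j_i)}(v)$.
\end{itemize}
Any $d+1$ values of one polynomial determine $\sigma$, and so the optimal policy. We call $i$ \emph{exposed} if the probes made so far would, in environment $i$, have evaluated one polynomial more than $d$ times. This depends only on the contexts and actions.

An instance consists of $L$ local blocks, or of one global block ($L=1$). Each round belongs to a uniformly random block, whose name is part of the context. Each block independently receives a uniformly random index $i$ and its own secret and polynomials. For a given block, let $p$ be the probability that a round carries one of its signal contexts. So $p=1/(LG)$ for a local block and $p=1$ for a global one.

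\begin{lemma}\label{lem:block}
Consider a block with $pT\ge34$. If it is local, let $N=\lceil md/2\rceil$. If it is global, assume that $d=16\lambda d'$ for positive integers $d'$ and $\lambda\ge\max\{2+\log(KT),\log G\}$, and let $N=md'$. Averaged over the random environment, every learner has expected regret at least
\[
\tfrac1{16}\min\{\Delta pT,\ 2\gamma N\}
\]
on the contexts of this block. If $L=1$ and the learner has $R(T)\le\gamma N/16$ in the null environment, this average is also at least $\Delta pT/32$.
\end{lemma}

\begin{proof}
The other blocks are independent of this one, so we treat them as part of the learner's randomness. Let $\PP_0$ be the law of the interaction when this block is null. Let $\PP_i$ be its law in environment $i$, averaged over the secret and the polynomials. Let $\tau$ be the round of the $N$-th probe in the block, or $T$ if there is no such round.

\emph{Step 1: under $\PP_0$, an independent uniform $i$ is exposed by round $\tau$ with probability at most $1/2$.}
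In a local block each probe counts towards at most one index. Since $N\le m(d+1)/2$, at most $m/2$ indices are exposed.

In a global block, suppose that at least $m/4$ indices are exposed. Then there are $h\in[G]^m$ and a set $S$ of at most $N$ pairs (round, probe), with distinct rounds, such that
\[
\sum_{(t,a)\in S}\ \sum_{i:\,b_i=a}\one\{z_t(j_i)=h_i\}\ge md/4.
\]
For fixed $h$ and $S$, the left side is a sum of at most $NG$ independent Bernoulli variables with mean $1/G$. By Lemma~\ref{lem:chernoff}, the inequality has probability at most $e^{2N-md/4}$. There are at most $G^m(KT)^N$ pairs $(h,S)$, so the total probability is at most $\exp(m\lambda+N\lambda-4\lambda md')\le e^{-2\lambda}\le1/4$. A uniform index is therefore exposed with probability at most $1/4+1/4$.

\emph{Step 2: change of measure.}
Record the context, action and reward of each round. For rounds of this block, record also the sign $s_t$ that the guess would have paid. Let $E_i$ be the event that, up to round $\tau$, no value of $v$ is repeated in the block and $i$ is not exposed. If each polynomial is evaluated at no more than $d$ distinct nonzero points, then these values and $\sigma$ are independent and uniform. The signs $\sigma_v$ at distinct $v$ are independent and uniform too. Hence every record of rounds $1,\dots,\tau$ that lies in $E_i$ has the same probability under $\PP_i$ as under $\PP_0$.

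\emph{Step 3: the regret.}
Let $e_t$ indicate that round $t$ carries a signal context for $i$ and that exactly one of $a_t=2$ and $s_t=1$ holds. In environment $i$, the sum of $f(x_t,\pi^*)-f(x_t,a_t)$ over the rounds of the block is at least
\[
X_i=\Delta\sum_{t\le\tau}e_t+\frac\gamma2\cdot\#\{\text{probes in the block up to round }\tau\}.
\]
By Step 2, $\E_i[X_i]\ge\E_0[X_i\one_{E_i}]$. Under $\PP_0$ the sign $s_t$ is independent of the past and of $(x_t,a_t)$. So $\sum_{t\le T}e_t$ is binomial with mean $pT/2$, and it is below $pT/4$ with probability at most $e^{-pT/16}\le1/8$. A value of $v$ is repeated with probability at most $T^2/(2V)=1/8$.

By Step 1, with probability at least $1/4$ over $\PP_0$ and $i$, both $E_i$ and $\sum_{t\le T}e_t\ge pT/4$ hold. In that case $X_i\ge\Delta pT/4$ if $\tau=T$, and $X_i\ge\gamma N/2$ otherwise. This proves the first claim.

In the null environment each probe costs at least $\gamma/2$. Under the extra hypothesis we thus have $\PP_0(\tau<T)\le1/8$. So the event above holds together with $\tau=T$ with probability at least $1/8$, which proves the second claim.
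\end{proof}

In the bases below, the \emph{default rule} on a signal context is to play optimally if $\sigma_v$ is known, and otherwise to guess, which reveals $\sigma_v$. Families with fewer than $M$ members are padded with bases that always play the safe action.

\begin{proof}[Proof of Theorem~\ref{thm:lb-adaptive}]
We use local blocks with $\gamma=\Delta$. The base for index $i$ plays the safe action outside its signal contexts. On a signal context it plays $b_i$ if it has not yet recovered $\sigma$ and has not yet probed at $v$. Otherwise it follows the default rule. In environment $i$, on any sequence of contexts, it makes at most $d+1$ probes and at most $d$ uninformed guesses. Each costs at most $2\Delta$, and all its other actions are optimal. Its regret after $n$ rounds is therefore surely at most
\begin{equation}\label{eq:localbase}
2\Delta\min\{n,3d\}\le2\Delta(3d)^{1-\alpha}n^\alpha.
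\end{equation}
For (a) and (b) take $L=G=1$ and $m=\min\{K-2,M-1\}\ge\kappa/3$.

(a) Let $d=\lceil T/m\rceil\le2T/m$ and $\Delta=\min\{1,\frac c2(m/(6T))^{1-\alpha}\}$. Then \eqref{eq:localbase} is at most $cn^\alpha$. Since $2N\ge T$, Lemma~\ref{lem:block} gives regret at least $\Delta T/16$.

(b) Let $\Delta=\min\{1,\frac1{400}c^{1/\alpha}(m/B)^{(1-\alpha)/\alpha}\}$ and $d=\lceil32B/(m\Delta)\rceil\le33B/(m\Delta)$. Since $\alpha\ge1/2$,
\[
2\Delta(3d)^{1-\alpha}\le20\Delta^\alpha(B/m)^{1-\alpha}\le c.
\]
The family contains a base that always plays the safe action, and this base has zero regret in the null environment. So the learner's regret there is at most $B\le\gamma N/16$. The second claim of Lemma~\ref{lem:block} gives regret at least $\Delta T/32$.

(c) Put $D=T/(L(K-2))$ and $\Delta_0=c/(20\sqrt D)$. Block $l\in[L]$ has
\[
G=2^l,\qquad m=(K-2)2^l,\qquad d=\lceil D4^{-l}\rceil,\qquad\Delta=2^l\Delta_0.
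\]
The condition on $T$ ensures $\Delta\le1$, $pT\ge34$ and $d\le2D4^{-l}$. We include one base for each choice of an index in every block, which makes at most $(K2^L)^L$ bases. By \eqref{eq:localbase}, the correct one has regret at most
\[
2\Delta_0\sum_{l=1}^L\min\{2^ln,\ 6D2^{-l}\}\le8\Delta_0\sqrt{6Dn}\le c\sqrt n,
\]
where we split the sum at $2^l=\sqrt{6D/n}$ into two geometric series. In every block $\Delta pT=\Delta_0T/L$ and $2\gamma N\ge\Delta md\ge\Delta_0T/L$. Summing Lemma~\ref{lem:block} over the blocks gives regret at least $\Delta_0T/16=c\sqrt{L(K-2)T}/320$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-oblivious}]
Use one global block with $\gamma=1$, $\Delta=1/G$ and
\[
G=\Big\lceil\max\Big\{c^{-1}(T/M)^{1-\alpha},\ c^{-\frac1{2-\alpha}}\big(T/(K-2)\big)^{\frac{1-\alpha}{2-\alpha}}\Big\}\Big\rceil\le T,
\qquad m=\min\{M,(K-2)G\}.
\]
Let $n_0=(cG)^{1/(1-\alpha)}\ge G$, $d'=\lfloor n_0/G\rfloor\ge n_0/(2G)$ and $d=16\lambda d'$. The choice of $G$ gives $mn_0\ge T$, so $2N\ge T/G$. Since $K,G\le T$ and $T\ge34$, Lemma~\ref{lem:block} applies. It gives regret at least $T/(16G)$, which has the required order.

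It remains to construct the base for index $i$. Call a round \emph{new} if its $v$ has not occurred before, and group the new rounds into consecutive phases of $2Gd$ rounds. In each phase after the first, as long as $\sigma$ is unknown, the base picks a uniformly random position in the phase. Let $h$ be the value of $z(j_i)$ at that position. From that position on, it plays $b_i$ in the new rounds of the phase that have $z(j_i)=h$. It stops once it holds $d+1$ values of $\varphi_h$, which give it $\sigma$. In all other rounds it follows the default rule.

Fix a sequence of contexts. In a complete phase, at most $Gd$ positions are among the last $d$ occurrences of their value of $z(j_i)$. Any other position leads to the recovery of $\sigma$. So each complete phase after the first succeeds with probability at least $1/2$, independently of the earlier ones. With probability at least $1-2^{-\lambda}\ge1-\delta$, the number of new rounds played without knowing $\sigma$ is thus at most $2Gd(\lambda+1)\le64\lambda^2n_0$.

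Suppose that $n'$ such rounds occur among the first $n$ rounds. The base makes at most $n'$ uninformed guesses, each costing at most $1/G$. It has begun at most $n'/(2Gd)$ phases after the first. So it makes at most $(d+1)n'/(2Gd)\le n'/G$ probes, each costing at most $2$. Its regret is at most
\[
\frac{3n'}G\le\frac3G\min\{n,\ 64\lambda^2n_0\}\le\frac{24\lambda}G\,n_0^{1-\alpha}n^\alpha=24\lambda cn^\alpha.\qedhere
\]
\end{proof}

\section{Applications of Cascaded EXP4}\label{sec:apps}

\subsection*{Many Feature Maps}
Suppose that one of $M$ feature maps of dimension at most $d$ satisfies the hypothesis of Lemma~\ref{lem:oful}. With one OFUL base for each map, Theorem~\ref{thm:main} gives regret $\widetilde O(d\sqrt{KT}+\sqrt{KT\log M})$, whereas \eqref{eq:old} gives $\widetilde O(d\sqrt{MT})$. For this particular family, specialized methods are also logarithmic in $M$ and can depend better on $d$ \cite{MTA22}. Our bound continues to hold when arbitrary other algorithms are included among the $M$ bases.

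\subsection*{Unknown Misspecification}
Suppose that $\B_{\is}$ is adaptively $(U,1/T,T)$-bounded with $U(n)=c\sqrt n+\epsilon_*n$, where $c\ge1$ is known and $\epsilon_*\in[0,1]$ is not. Then $C_U(\epsilon_*+u)\le c^2/(4u)$. Taking $\epsilon=\epsilon_*$ in \eqref{eq:main}, with $\eta$ tuned as if $\epsilon_*$ were zero, gives
\[
R(T)\le\epsilon_*T+O\Big(\sqrt{KT(c^2\log T+\log M)}\Big).
\]

\subsection*{Adversarial Rewards}
The proof of Theorem~\ref{thm:main} in setting (A) does not use the optimality of $\pi^*$. Also, Algorithm~\ref{alg:cascade} uses the context only by passing it to the bases. We may therefore let each context include a reward vector in $[-1,1]^K$ that the bases do not read, and let $\pi^*$ be any fixed policy. The theorem then applies to fully adversarial contextual bandits. If some base has regret $U$ against $\pi^*$ for all adaptive adversaries, in the sense of Definition~\ref{def:bounded}, then Cascaded EXP4 satisfies \eqref{eq:main} against $\pi^*$. No stability condition is required.

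\subsection*{Switching Policies}
In the adversarial setting, suppose that an algorithm $\B$ is adaptively $(c\sqrt n,1/(ST),T)$-bounded against each policy in a class $\Pi$, where $c\ge1$ and $2\le S<T$. Add the round number to the context. For every partition of $[T]$ into $S$ intervals, form the base that runs a separate instance of $\B$ for each interval. There are at most $T^S$ such bases. Consider a comparator that follows one policy from $\Pi$ on each interval of some partition. By a union bound and the Cauchy--Schwarz inequality, the corresponding base is adaptively $(c\sqrt{Sn},1/T,T)$-bounded against it. Theorem~\ref{thm:main} gives switching regret $O(c\sqrt{KST\log T})$. This reduction takes time exponential in $S$. With so many bases, any bound proportional to $\sqrt{MT}$ would be vacuous.

\section{Conclusion}

With finitely many actions, model selection among black-box learners costs only a logarithm of their number, provided that the guarantee of the good learner is valid for adaptively chosen contexts. Without this proviso the cost is polynomial in $M$ until the regret reaches the rate given by uniform exploration. The cascade keeps up to $O(\sqrt{KT})$ copies of each base, and we do not know how many are needed. We also leave open which structured infinite action sets allow a similar result.

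\appendix

\section{Omitted Proofs of Section~\ref{sec:cascade}}\label{app:proofs}

We repeatedly use $1+z\le e^z$, and $e^z\le1+z+z^2$ for $|z|\le1$.

\subsection*{Bounding term I}

\begin{proof}[Proof of Lemma~\ref{lem:I}]
For every arm $a$ we have $\eta Q_{t,i}(a)/P_t(a)\in[0,1]$. Apply Lemma~\ref{lem:mgf} to the reward of each arm. For $s\in\{\pm1\}$ this gives
\begin{equation}\label{eq:mgf}
\E[e^{s\eta y_{t,i}}\mid\G_t]
\le1+s\eta\langle f_t,Q_{t,i}\rangle+3\eta^2\sum_a\frac{Q_{t,i}(a)^2}{P_t(a)}
\le\exp\big(s\eta\langle f_t,Q_{t,i}\rangle+3\eta^2\rho_{t,i}\big).
\end{equation}
Define $W_0=1$ and
\[
W_t=\frac1M\sum_{i=1}^M\exp\Big(\eta\sum_{l\le t}\big(y_{l,i}+8\eta\rho_{l,i}-\langle f_l,P_l\rangle\big)\Big).
\]
The weight $w_{t,i}$ is proportional to the $i$-th summand of $W_{t-1}$. So \eqref{eq:mgf} with $s=1$ gives
\[
\E\Big[\frac{W_t}{W_{t-1}}\,\Big|\,\G_t\Big]\le\sum_iw_{t,i}e^{z_i},
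\qquad z_i=\eta\langle f_t,Q_{t,i}-P_t\rangle+11\eta^2\rho_{t,i}.
\]
Since $\rho_{t,i}\le1/\eta$ and $\eta\le1/14$, we have $|z_i|\le13\eta\le1$. Hence $e^{z_i}\le1+z_i+169\eta^2$. The vector $f_t$ is $\F_t$-measurable with entries in $[-1,1]$, so \eqref{eq:balanced} and $\kappa\ge2$ yield
\[
\E\Big[\frac{W_t}{W_{t-1}}\,\Big|\,\F_t\Big]\le1+3\kappa\eta^2+33\kappa\eta^2+169\eta^2\le e^{121\kappa\eta^2}.
\]
By Lemma~\ref{lem:markov}, $\log W_T\le121\kappa\eta^2T+\log(1/\delta)$ with probability at least $1-\delta$. Keeping only the summand $\is$ of $W_T$, we obtain on this event
\begin{equation}\label{eq:upper}
\sum_t\big(y_{t,\is}+8\eta\rho_{t,\is}-\langle f_t,P_t\rangle\big)\le121\kappa\eta T+\frac{\log(M/\delta)}\eta.
\end{equation}
Next use \eqref{eq:mgf} with $s=-1$, and Lemma~\ref{lem:markov} again. With probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
\sum_t\big(\langle f_t,Q_{t,\is}\rangle-y_{t,\is}-3\eta\rho_{t,\is}\big)\le\frac{\log(1/\delta)}\eta.
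\end{equation}
The sum of \eqref{eq:upper} and \eqref{eq:lower} is the claim.
\end{proof}

\subsection*{Bounding term II}

\begin{proof}[Proof of Lemma~\ref{lem:II}]
We drop the index $\is$, and write $\mathrm{II}_t$ for the $t$-th summand of term II. In each setting we define random variables $Y_t$ and $S_t$ such that
\begin{gather}
|Y_t|\le4S_t,\qquad S_t\le2\rho_t,\qquad\E[S_t\mid\G_t]=1,\qquad
\E[Y_t\mid\G_t]\ge\mathrm{II}_t-\epsilon-\eta\rho_t,\label{eq:Y1}\\
\sum_tY_t\le4\sum_{k=1}^JC_U(\epsilon+\eta k)\quad\text{with probability at least }1-J\delta.\label{eq:Y2}
\end{gather}

\emph{Setting (A).} Let $Z_{t,k}$ indicate that copy $k$ is updated in round $t$. By construction,
\[
\PP(Z_{t,k}=1,\ a_t=a\mid\G_t)=\mu_{t,k}\,q_{t,k}(a).
\]
Put
\[
S_t=\sum_kZ_{t,k},\qquad Y_t=\sum_kZ_{t,k}\big(g_t(q_{t,k})-\epsilon-\eta k\big).
\]
Each bracket lies in $[-4,2]$, which gives the first part of \eqref{eq:Y1}. The other three parts follow from (iii), (i) and (ii) of Lemma~\ref{lem:cascade} respectively, because $\sum_k\mu_{t,k}g_t(q_{t,k})=\mathrm{II}_t$. Let $n_k=\sum_tZ_{t,k}$. By Lemma~\ref{lem:embed}(a) and a union bound over the copies, with probability at least $1-J\delta$,
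\[
\sum_tY_t\le\sum_k\big(U(n_k)-(\epsilon+\eta k)n_k\big)\le\sum_kC_U(\epsilon+\eta k).
\]

\emph{Setting (B).} Let $\ell_t=\lceil\log_2\rho_t\rceil\ge1$, so that $2^{\ell_t-1}<\rho_t\le J$. Let $q_t$ be the proposal of copy $\ell_t$, and let $Z_t$ indicate that this copy is updated. Put
\[
S_t=2^{\ell_t}Z_t,\qquad Y_t=S_t\big(g_t(q_t)-\epsilon-\eta2^{\ell_t-1}\big).
\]
Then \eqref{eq:Y1} holds, because $\E[Z_t\mid\G_t]=2^{-\ell_t}$ and $g_t(q_t)=\mathrm{II}_t$. Apply Lemma~\ref{lem:embed}(b) to each copy $\ell$, with $\mu_t=2^{-\ell}\one\{\ell_t=\ell\}$. With probability at least $1-J\delta$,
\[
\sum_tY_t\le\sum_{\ell=1}^{\lceil\log_2J\rceil}2^\ell\,C_U(\epsilon+\eta2^{\ell-1}).
\]
The intervals $(2^{\ell-2},2^{\ell-1}]$ are disjoint, and the $\ell$-th contains at least $2^{\ell-2}$ elements of $[J]$. Since $C_U$ is nonnegative and nonincreasing, \eqref{eq:Y2} follows.

\emph{Concentration.} By \eqref{eq:Y1}, $|\eta Y_t/8|\le\eta\rho_t\le1$ and $\E[Y_t^2\mid\G_t]\le32\rho_t\E[S_t\mid\G_t]=32\rho_t$. Therefore
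\[
\E[e^{-\eta Y_t/8}\mid\G_t]\le\exp\Big(-\frac\eta8\big(\E[Y_t\mid\G_t]-4\eta\rho_t\big)\Big)
\le\exp\Big(-\frac\eta8\big(\mathrm{II}_t-\epsilon-5\eta\rho_t\big)\Big).
\]
By Lemma~\ref{lem:markov}, with probability at least $1-\delta$,
\[
\sum_t\big(\mathrm{II}_t-\epsilon-5\eta\rho_t-Y_t\big)\le\frac{8\log(1/\delta)}\eta.
\]
Combining this with \eqref{eq:Y2} proves the lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The minimizing $\epsilon$ in \eqref{eq:main} is deterministic, so \eqref{eq:main} follows from \eqref{eq:decomp} and Lemmas~\ref{lem:I} and~\ref{lem:II}.

Now let $U(n)=cn^\alpha$ and $\delta=1/T$. Put
\[
s=\frac\alpha{1-\alpha}\ge1,\qquad
\epsilon=\Big(\frac{\Lambda c^{1+s}}{\eta T}\Big)^{1/s}=c^{1/\alpha}\Big(\frac\Lambda{\eta T}\Big)^{\frac{1-\alpha}\alpha}.
\]
We always have $\Reg(T)\le2T$, so the first row of the table is trivial if $J>T$ or $\epsilon>1$. Assume that neither holds. The expression $cn^\alpha-un$ is nonpositive for $n\ge(c/u)^{1/(1-\alpha)}$, and hence $C_U(u)\le c^{1+s}u^{-s}$. Moreover,
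\[
\sum_{k=1}^J(\epsilon+\eta k)^{-s}\le\epsilon^{1-s}\sum_{k=1}^J\frac1{\eta k}\le\frac{\epsilon^{1-s}}\eta(1+\log T).
\]
If $s>1$, comparison with an integral also bounds this sum by $\epsilon^{1-s}/(\eta(s-1))$, and $1/(s-1)\le1/(2\alpha-1)$. Thus
\[
\sum_kC_U(\epsilon+\eta k)\le\frac{\Lambda c^{1+s}\epsilon^{1-s}}\eta=\epsilon T,
\]
and the minimum in \eqref{eq:main} is at most $5\epsilon T$. The event on which \eqref{eq:main} fails adds at most $2(J+3)\le3/\eta$ to the expectation. Since $\log M+10\log T+3\le13\log(MT)$, the first row follows.

For the other rows, let $c_0=c$ if $c$ is known and $c_0=1$ if it is not. Set
\[
\eta_0=\max\Big\{\sqrt{\frac{\log(MT)}{\kappa T}},\ c_0\Lambda^{1-\alpha}\kappa^{-\alpha}T^{\alpha-1}\Big\}.
\]
If $\eta_0>1/(7\kappa)$, the claimed bounds are of order at least $\kappa\eta_0T>T/7$ and hold for any learner. Otherwise take $J=\lceil1/\eta_0\rceil$, so that $\eta_0/2\le\eta\le\eta_0$. The first row becomes
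\[
O\Big(\big(c_0+c^{1/\alpha}c_0^{1-1/\alpha}\big)(\Lambda\kappa)^{1-\alpha}T^\alpha+\sqrt{\kappa T\log(MT)}\Big).\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:constant}}

\begin{proof}
Let $Z_t$ indicate that the copy of $\B_{\is}$ is updated in round $t$, so that $\E[Z_t\mid\G_t]=\eta$. By Lemma~\ref{lem:embed}(b) with $\delta=1/T$, and by Jensen's inequality,
\[
\eta\,\E[\mathrm{II}]=\E\Big[\sum_tZ_tg_t(Q_{t,\is})\Big]\le c\,\E\Big[\Big(\sum_tZ_t\Big)^\alpha\Big]+2\le c(\eta T)^\alpha+2.
\]
Together with Lemma~\ref{lem:I} and $\mathrm I\le2T$, this gives
\[
R(T)=O\big(K\eta T+\eta^{-1}\log(MT)+c\eta^{\alpha-1}T^\alpha\big).
\]
Take $\eta_0=\max\big\{\sqrt{\log(MT)/(KT)},\ (cT^{\alpha-1}/K)^{1/(2-\alpha)}\big\}$ and round it as in the previous proof.
\end{proof}

\section{Ancillary Technical Results}

\begin{lemma}\label{lem:mgf}
Let the law of $r$ be a mixture of the distributions $\nu(x,a)$. For $|\theta|\le1$ we have $\E[e^{\theta r}]\le1+\theta\E[r]+3\theta^2$.
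\end{lemma}

\begin{proof}
Both sides are affine in the law of $r$, so it suffices to treat one distribution $\nu(x,a)$, with mean $f$. By convexity $e^{\theta^2/2}\le1+0.65\theta^2$. Assumption~\ref{ass:rewards} then gives
\[
\E[e^{\theta r}]\le e^{\theta f}(1+0.65\theta^2)\le1+\theta f+\theta^2+0.65e\,\theta^2\le1+\theta f+3\theta^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:markov}
Let $X_1,\dots,X_T$ be adapted to a filtration $(\mathcal H_t)$, with $\E[e^{X_t}\mid\mathcal H_{t-1}]\le1$. Then $\sum_tX_t\le\log(1/\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Iterated conditioning gives $\E[e^{\sum_tX_t}]\le1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $X$ be a sum of independent Bernoulli variables, with $\E[X]=\mu$. Then $\PP(X\ge u)\le e^{2\mu-u}$ for all $u$, and $\PP(X\le\mu/2)\le e^{-\mu/8}$.
\end{lemma}

\begin{proof}
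We have $\E[e^{\theta X}]\le\exp(\mu(e^\theta-1))$. Apply Markov's inequality with $\theta=1$ and with $\theta=-\log2$, and note that $e-1\le2$ and $(1-\log2)/2\ge1/8$.
\end{proof}

\end{document}
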